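\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\Lip}{\operatorname{Lip}}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\title{Sparse super resolution is bi-Lipschitz\\ at the asymptotically optimal separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Super resolution recovers a discrete measure on the $d$-torus from its trigonometric moments in a Euclidean ball of radius $N$. Hockmann and Kunis showed for $d\ge2$ that this map is globally Lipschitz for the Wasserstein distance if the nodes are $2\sqrt d/N$ apart in the maximum norm. We prove that the separation $(\sqrt d+1)/(2N)$ suffices, with a smaller Lipschitz constant, and that uniqueness can fail below $\sqrt{d+3}/(2N)$. This determines the critical product of separation and bandwidth up to an additive error less than $1/2$ in every dimension. In the plane, we locate it between $1.118$ and $1.155$. Under the same separation, the map is bi-Lipschitz uniformly in $N$ once the moments are compared in a band-limited Wasserstein distance. We also bound the smallest singular value of Vandermonde matrices whose nodes form a union of two separated sets.

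\medskip
\noindent\textit{Key words and phrases}: super resolution, Wasserstein metric, Ingham inequality, cube packing.

\medskip
\noindent\textit{2020 AMS Mathematics Subject Classification}: 65T40, 42B05, 49Q22.

\section{Introduction}
A microscope with a circular aperture transmits only the spatial frequencies in a disc. For a specimen made of point sources, this leads to the problem of finding the \emph{nodes} $x\in X\subset[0,1)^d$ and the \emph{weights} $a_x\in\C$ of $\mu=\sum_{x\in X}a_x\delta_x$ from the \emph{trigonometric moments}
\[
\hat\mu(k)=\sum_{x\in X}a_xe^{-2\pi\ii k\cdot x},\qquad k\in\mathcal B_N=\{k\in\Z^d:\|k\|_2\le N\}.
\]
Hockmann and Kunis \cite{HK21} call the solution operator the \emph{Prony-map}. Their main theorem bounds the 1-Wasserstein distance of two normalised measures by $2.3\,\|\hat\mu_1-\hat\mu_2\|_2$, provided that $d\ge2$ and each measure has separation $q\ge2\sqrt d/N$ in the maximum norm. We ask how much separation such a global estimate needs, and which metric on the moments is the right one.

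Our main result, Theorem~\ref{thm:global}, gives for $d\ge 2$
\[
W_1(\mu_1,\mu_2)\le1.9\,\|\hat\mu_1-\hat\mu_2\|_2\qquad\text{whenever}\qquad Nq\ge\frac{\sqrt d+1}{2}.
\]
By Theorem~\ref{thm:sharp}, two different probability measures can share all their moments in $\mathcal B_N$ when $Nq<\frac12\sqrt{d+3}$. The leading constant $\frac12$ is therefore optimal. In low dimensions we obtain a Lipschitz estimate for all $Nq>\sqrt{(d+2)/3}$, which is within $3.3\%$ of the optimum for $d=2$ and within $5.5\%$ for $d=3$. Moreover, Theorem~\ref{thm:bilip} replaces the $\ell^2$-norm by a weaker metric on the moments, for which the estimate becomes two-sided.

Our starting point is the localising function from the multivariate Ingham inequalities \cite{KL05,KMPO18}. Its use for comparing two measures, by splitting the nodes into close pairs and a rest, is due to Diederichs \cite{Di19} and was carried to all dimensions in \cite{HK21}. There, the support of the function is so small that each node interacts with at most one other node. We double the support, so that a node may interact with $2^d$ nodes of the other measure, and we control all these interactions by a packing inequality that loses nothing in $d$.

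Section~\ref{sec:prelim} fixes the notation and reviews earlier results. Section~\ref{sec:main} proceeds from local to global estimates, and then treats their sharpness, the bi-Lipschitz property and Vandermonde matrices. The computations for one window function are in the appendix.

\section{Preliminaries and known stability of the Prony-map}\label{sec:prelim}
We equip $\T^d=(\R/\Z)^d$ with $\|x\|_{\T^d}=\min_{\ell\in\Z^d}\|x+\ell\|_\infty$. Throughout, $N>0$ is real and $0<q\le\frac12$.\footnote{For $q>\frac12$, a $q$-separated set has at most one point.}

\begin{Def}[Separated measures]
A set $X\subset\T^d$ is \emph{$q$-separated} if $\|x-x'\|_{\T^d}\ge q$ for all distinct $x,x'\in X$. Comparing volumes gives $|X|\le q^{-d}$. We write $\mathcal S(q)$ for the set of complex measures with $q$-separated support. For a measure $\nu$ we put $\|\hat\nu\|_2^2=\sum_{k\in\mathcal B_N}|\hat\nu(k)|^2$.
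\end{Def}

\begin{Def}[Wasserstein distance]
For complex measures of equal total mass, let
\[
W_1(\mu_1,\mu_2)=\sup\Big\{\Big|\int_{\T^d}f\,d(\mu_1-\mu_2)\Big|:\ f:\T^d\to\R,\ \Lip(f)\le1\Big\},
\]
where $\Lip(f)$ is the Lipschitz constant for $\|\cdot\|_{\T^d}$.
\end{Def}

The result that we improve reads as follows.

\begin{Thm}[{Hockmann and Kunis \cite[Thm.\,3.18]{HK21}}]\label{thm:HK}
Let $d\ge2$ and $Nq\ge2\sqrt d$. If $\mu_1,\mu_2\in\mathcal S(q)$ have mass one and at most $M$ nodes each, where $M\le q^{-d}$, then
\[
W_1(\mu_1,\mu_2)\le\sqrt{3M}\Big(1+\frac3{\sqrt2}\Big)\Big(\frac23\Big)^{\frac{d-1}2}\frac{d^{d/4}}{N^{d/2}}\|\hat\mu_1-\hat\mu_2\|_2\le2.3\,\|\hat\mu_1-\hat\mu_2\|_2.
\]
\end{Thm}

\begin{Rem}\label{rem:known}
\begin{itemize}
\item[1)] The same authors later constructed a radial localising function \cite{HK23}. It shows that super resolution is well-conditioned when the \emph{Euclidean} separation exceeds the Rayleigh limit $j_{d/2,1}/(\pi N)$, where $j_{d/2,1}$ is the first positive zero of the Bessel function $J_{d/2}$. Hockmann \cite{Ho23} proved the corresponding bound for the Fisher information. To cover all of $\mathcal S(q)$, these results need $Nq>j_{d/2,1}/\pi\sim d/(2\pi)$.
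\item[2)] For $d=2$ and Euclidean separation, Chen and Moitra \cite{CM21} used two interlaced hexagonal lattices to prove instability below $\sqrt{4/3}/N$.
\item[3)] If the nodes are \emph{known}, the weights can be recovered stably for $Nq>\frac12\sqrt d$, see \cite{KL05} and \cite[Rem.\,2.2]{KMPO18}. Our condition for unknown nodes exceeds this one by only $\frac12$.
\end{itemize}
\end{Rem}

\section{Main results}\label{sec:main}
All statements use the constants
\[
(\gamma_d,\theta_d)=\begin{cases}\big(\sqrt{(d+2)/3},\ 2/3\big),&1\le d\le24,\\[1mm]
\big(\tfrac12(d+1.9\sqrt d+1)^{1/2},\ 8/\pi^2\big),&d\ge25,\end{cases}
\qquad\text{and}\qquad
\Lambda=\frac{(\theta_dq)^d}{1-\gamma_d^2/(Nq)^2},
\]
the latter being defined for $Nq>\gamma_d$. We always write $\mu_1=\sum_{x\in X}a_x\delta_x$ and $\mu_2=\sum_{y\in Y}b_y\delta_y$, with supports $X$ and $Y$, and $\nu=\mu_1-\mu_2$.

\subsection{Local results}
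For $\mu_1,\mu_2\in\mathcal S(q)$, call $(x,y)\in X\times Y$ a \emph{pair} if $\|x-y\|_{\T^d}<q/2$. By separation, each node belongs to at most one pair. We measure the difference in nodes and weights by
\[
E(\mu_1,\mu_2)=\sum_{x\text{ unpaired}}|a_x|^2+\sum_{y\text{ unpaired}}|b_y|^2+\sum_{\text{pairs }(x,y)}\Big(\frac12|a_x-b_y|^2+\frac{2\|x-y\|_{\T^d}^2}{3q^2}|a_x+b_y|^2\Big).
\]

\begin{Thm}[Local Lipschitz]\label{thm:local}
Let $d\ge1$ and $Nq>\gamma_d$. Then all $\mu_1,\mu_2\in\mathcal S(q)$, of arbitrary masses, satisfy
\begin{equation}\label{eq:energy}
E(\mu_1,\mu_2)\le3\Lambda\,\|\hat\mu_1-\hat\mu_2\|_2^2.
\end{equation}
If moreover all weights have modulus at least $c_{\min}$ and $3\Lambda\|\hat\mu_1-\hat\mu_2\|_2^2<c_{\min}^2$, then every node belongs to a pair and
\[
\sum_{\text{pairs }(x,y)}\Big(|a_x-b_y|^2+\frac{8c_{\min}^2}{q^2}\|x-y\|_{\T^d}^2\Big)\le9\Lambda\,\|\hat\mu_1-\hat\mu_2\|_2^2.
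\]
\end{Thm}

The proof takes up the rest of this subsection. We begin with the packing inequality.

\begin{Def}[Packing profile]
An even function $p:\R\to[0,\infty)$ is a \emph{packing profile} if it vanishes outside $(-1,1)$, is nonincreasing on $[\frac12,1]$, and satisfies $p(t)+p(1-t)\le1$ for $0\le t\le\frac12$.
\end{Def}

\begin{Lem}\label{lem:packing}
Let $p$ be a packing profile, and let $Z\subset\R^d$ satisfy $\|z-z'\|_\infty\ge1$ for distinct $z,z'\in Z$. Then
\[
\sum_{z\in Z}\prod_{i=1}^dp(z_i)\le1.
\]
\end{Lem}
\begin{proof}
We first note that $p(s)+p(t)\le1$ whenever $0\le s\le t$ and $s+t\ge1$. Indeed, $p(t)\le p(1-s)$ if $s\le\frac12$, and $p(s)+p(t)\le2p(\frac12)\le1$ otherwise.

Define subintervals of $(0,1)$ by $I(t)=(0,p(t))$ for $t\ge0$ and $I(t)=(1-p(t),1)$ for $t<0$. Suppose that $|s-t|\ge1$ and that $I(s)$, $I(t)$ are nonempty. Then $s,t\in(-1,1)$ have opposite signs and $|s|+|t|\ge1$, so $I(s)\cap I(t)=\emptyset$. Consequently, the boxes $I(z_1)\times\dots\times I(z_d)$, $z\in Z$, are disjoint subsets of the unit cube. Adding their volumes gives the claim.
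\end{proof}

For a function $F$ on $\R^d$, let $F_q(x)=\sum_{\ell\in\Z^d}F((x+\ell)/q)$. This function on $\T^d$ has the Fourier coefficients $q^d\hat F(qk)$, where $\hat F(v)=\int_{\R^d}F(x)e^{-2\pi\ii v\cdot x}dx$. For real and even $F$ we set
\[
Q_F(\nu)=\iint F_q(x-y)\,d\nu(x)\,d\bar\nu(y).
\]
The classical Schur test turns Lemma~\ref{lem:packing} into a positivity statement.

\begin{Lem}\label{lem:schur}
Let $F$ be real and even, vanish outside $(-1,1)^d$ and satisfy $F(0)=1$. For $\mu_1,\mu_2\in\mathcal S(q)$ we have
\begin{equation}\label{eq:QF}
Q_F(\nu)=\sum_{x\in X}|a_x|^2+\sum_{y\in Y}|b_y|^2-2\operatorname{Re}\sum_{x\in X,\,y\in Y}F_q(x-y)\,a_x\overline{b_y}.
\end{equation}
If in addition $0\le F(z)\le\prod_ip(z_i)$ for a packing profile $p$, then $Q_F(\nu)\ge0$.
\end{Lem}
\begin{proof}
We have $F_q(0)=1$, and $F_q$ vanishes at the difference of two distinct nodes of the same measure. This gives \eqref{eq:QF}. Lemma~\ref{lem:packing} with $Z=(x-Y+\Z^d)/q$ shows $\sum_yF_q(x-y)\le1$ for every $x$. Likewise $\sum_xF_q(x-y)\le1$ for every $y$. Now use $2|a_xb_y|\le|a_x|^2+|b_y|^2$.
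\end{proof}

Next, we single out the window functions whose localising function is covered by this lemma. Let $\varphi\in H^2(\R)\setminus\{0\}$ be even, nonnegative and supported in $[-\frac12,\frac12]$, and put
\[
g=\varphi*\varphi/\|\varphi\|_2^2 .
\]
Then $g\in C^4(\R)$ vanishes outside $(-1,1)$, and $0\le g\le g(0)=1$. Its Fourier transform $\hat g=\hat\varphi^2/\|\varphi\|_2^2$ satisfies $0\le\hat g\le\hat g(0)$ and $\hat g(v)=O(|v|^{-4})$. Assuming $\hat g(1)>0$, we define
\begin{equation}\label{eq:AB}
A=\sum_{n\in\Z}n^2\hat g(n)=\frac{\|\varphi'\|_2^2}{4\pi^2\|\varphi\|_2^2}=-\frac{g''(0)}{4\pi^2},\qquad
B=\frac1{\hat g(1)}\sum_{n\ge1}n^4\hat g(n)=\frac{\|\varphi''\|_2^2}{32\pi^4\hat\varphi(1)^2}.
\end{equation}
The identities follow from Parseval's theorem on $[-\frac12,\frac12]$. Note that $B\ge1$.

\begin{Def}[Suitable window]
The window $\varphi$ is \emph{suitable} if
\begin{itemize}
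\item[(i)] $\hat g(1)\ge\frac1{12}$ and $A\le\frac13$,
\item[(ii)] the function $h=\dfrac1{B-A}\Big(\dfrac{g''}{4\pi^2}+Ag\Big)$, which vanishes at $0$, is nonnegative,
\item[(iii)] $g$ and $g+h$ are nonincreasing on $[\frac12,1]$.
\end{itemize}
\end{Def}

\begin{Lem}\label{lem:profiles}
For a suitable window, $g(t)\le1-\frac43t^2$ holds for $|t|\le\frac12$, and both
\[
p_1=g+h\qquad\text{and}\qquad p_2(t)=\begin{cases}g(t),&|t|<\frac12,\\ \frac32g(t),&|t|\ge\frac12,\end{cases}
\]
are packing profiles.
\end{Lem}
\begin{proof}
Both functions are even, nonnegative, zero outside $(-1,1)$ and nonincreasing on $[\frac12,1]$. Let $0\le t\le\frac12$. The Poisson summation formula and $\sin\pi t\ge2t$ give
\begin{equation}\label{eq:gper}
g(t)+g(1-t)=1-4\sum_{n\ge1}\hat g(n)\sin^2\pi nt\le1-\frac13\sin^2\pi t\le1-\frac43t^2,
\end{equation}
which contains the first claim. Since $\hat p_1(v)=(B-v^2)\hat g(v)/(B-A)$ and $p_1(0)=1$, we obtain in the same way
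\[
p_1(t)+p_1(1-t)=1-\frac4{B-A}\sum_{n\ge1}(B-n^2)\hat g(n)\sin^2\pi nt.
\]
The sum is nonnegative, because $|\sin\pi nt|\le n|\sin\pi t|$ implies
\[
\sum_{n\ge1}n^2\hat g(n)\sin^2\pi nt\le B\hat g(1)\sin^2\pi t\le B\sum_{n\ge1}\hat g(n)\sin^2\pi nt.
\]
Thus $p_1$ is a packing profile.

For $p_2$, let $J=[\frac12-t,\frac12]$. We use the Cauchy--Schwarz inequality, Wirtinger's inequality for functions vanishing at one endpoint, and the evenness of $\varphi$:
\[
(\varphi*\varphi)(1-t)=\int_J\varphi(s)\varphi(1-t-s)\,ds\le\int_J\varphi^2\le\frac{4t^2}{\pi^2}\int_J(\varphi')^2\le\frac{2t^2}{\pi^2}\|\varphi'\|_2^2.
\]
Hence $g(1-t)\le8At^2\le\frac83t^2$, and \eqref{eq:gper} yields $g(t)+\frac32g(1-t)\le1$. This settles $t<\frac12$. Finally, \eqref{eq:gper} gives $g(\frac12)\le\frac13$, so that $2p_2(\frac12)\le1$.
\end{proof}

We use two windows. The first is the Hann window, which also appears in \cite{HK21}. The second is a slightly smoothed version of the cosine window from Ingham's inequality. In both cases we use that the convolution of nonnegative, even functions that are nonincreasing on $[0,\infty)$ has these properties again.

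\begin{Lem}\label{lem:hann}
The window $\varphi(t)=\cos^2\pi t$, $|t|\le\frac12$, is suitable, with $A=\frac13$, $B=1$ and $\hat g(0)=\frac23$.
\end{Lem}
\begin{proof}
We have $\hat g(0)=\frac23$, $\hat g(\pm1)=\frac16$ and $\hat g(n)=0$ for all other integers $n$. This gives $A$, $B$ and (i). For $0\le t\le1$, direct integration (cf.\ \cite[Lem.\,3.10]{HK21}) and differentiation show
\[
g(t)=\frac{(1-t)(2+\cos2\pi t)}3+\frac{\sin2\pi t}{2\pi},\qquad h(t)=\frac{(1-t)(1-\cos2\pi t)}3\ge0.
\]
The function $(g+h)(t)=1-t+\frac1{2\pi}\sin2\pi t$ is nonincreasing, and so is $g$ by the preceding observation.
\end{proof}

\begin{Lem}\label{lem:cos}
For every $0<\beta\le\frac18$ there is a suitable window with
\[
4A\le1+\frac85\beta,\qquad4B\le\frac9{16\beta}+2,\qquad\hat g(0)\le\frac8{\pi^2}.
\]
\end{Lem}
\begin{proof}
The construction is given in the appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
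For $d\le24$ take the window of Lemma~\ref{lem:hann}. For $d\ge25$ take that of Lemma~\ref{lem:cos} with $\beta=5/(8\sqrt d)$. Put $\gamma^2=(d-1)A+B$. In the first case $\gamma=\gamma_d$, and in the second
\[
4\gamma^2\le(d-1)(1+d^{-1/2})+0.9\sqrt d+2\le4\gamma_d^2.
\]
In both cases $\hat g(0)\le\theta_d$. Define
\[
G(z)=\prod_{i=1}^dg(z_i),\qquad H(z)=G(z)+\sum_{s=1}^dh(z_s)\prod_{i\ne s}g(z_i).
\]
Then $H(0)=1$. As $g,h\ge0$, expanding the product shows $0\le H(z)\le\prod_i(g+h)(z_i)$. Lemmas~\ref{lem:schur} and~\ref{lem:profiles} therefore give $Q_H(\nu)\ge0$.

From $(B-A)\hat h(v)=(A-v^2)\hat g(v)$ we get $(B-A)\hat H(v)=(\gamma^2-\|v\|_2^2)\hat G(v)$. So the localising function
\[
\psi=(N^2q^2-\gamma^2)G+(B-A)H\qquad\text{satisfies}\qquad\hat\psi(v)=(N^2q^2-\|v\|_2^2)\hat G(v).
\]
In particular, $\hat\psi(qk)\le N^2q^2\theta_d^d$ for all $k$, and $\hat\psi(qk)\le0$ for $k\notin\mathcal B_N$. The Fourier series of the continuous function $\psi_q$ converges absolutely by the decay of $\hat g$. Hence
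\[
(N^2q^2-\gamma^2)\,Q_G(\nu)\le Q_\psi(\nu)=q^d\sum_{k\in\Z^d}\hat\psi(qk)|\hat\nu(k)|^2\le N^2q^2(\theta_dq)^d\|\hat\nu\|_2^2,
\]
and so $Q_G(\nu)\le\Lambda\|\hat\nu\|_2^2$.

To bound $Q_G(\nu)$ from below, write $G=\frac13G^0+\frac23G^1$. Here $G^0=G^1=G$ on $\{\|z\|_\infty<\frac12\}$, while $G^0=0$ and $G^1=\frac32G$ elsewhere. Since $0\le G^1(z)\le\prod_ip_2(z_i)$, Lemma~\ref{lem:schur} gives $Q_{G^1}(\nu)\ge0$. Thus $Q_{G^0}(\nu)\le3Q_G(\nu)$.

In formula \eqref{eq:QF} for $G^0$, only pairs produce mixed terms. With $m=G^0_q(x-y)$, the total contribution of a pair is
\[
|a_x|^2+|b_y|^2-2m\operatorname{Re}(a_x\overline{b_y})=\frac{1+m}2|a_x-b_y|^2+\frac{1-m}2|a_x+b_y|^2.
\]
Lemma~\ref{lem:profiles} shows $0\le m\le1-\frac43\delta^2$, where $\delta=\|x-y\|_{\T^d}/q<\frac12$. Therefore $E(\mu_1,\mu_2)\le Q_{G^0}(\nu)$, which proves \eqref{eq:energy}.

Under the additional assumptions we have $E(\mu_1,\mu_2)<c_{\min}^2$, so no node is unpaired. The parallelogram law and $\delta<\frac12$ give
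\begin{equation}\label{eq:block}
\frac12|a_x-b_y|^2+\frac23\delta^2|a_x+b_y|^2\ge\frac13|a_x-b_y|^2+\frac43\delta^2\big(|a_x|^2+|b_y|^2\big),
\end{equation}
and the last claim follows from \eqref{eq:energy}.
\end{proof}

\subsection{Global results}
Estimate \eqref{eq:energy} needs neither close moments nor a lower bound on the weights. It therefore leads to a global bound.

\begin{Thm}[Global Lipschitz]\label{thm:global}
Let $d\ge1$ and $Nq>\gamma_d$. If $\mu_1,\mu_2\in\mathcal S(q)$ have equal mass and at most $M$ nodes each, then
\begin{equation}\label{eq:global}
W_1(\mu_1,\mu_2)\le\sqrt{\tfrac23M\Lambda}\;\|\hat\mu_1-\hat\mu_2\|_2.
\end{equation}
For $d\ge2$, the condition $Nq\ge\frac12(\sqrt d+1)$ implies $Nq>\gamma_d$ and
\[
W_1(\mu_1,\mu_2)\le1.9\,\|\hat\mu_1-\hat\mu_2\|_2.
\]
\end{Thm}

The link between $E$ and test functions is the next lemma.

\begin{Lem}\label{lem:test}
Let $\mu_1,\mu_2\in\mathcal S(q)$ have at most $M$ nodes each, and let $\|f\|_\infty\le S$ and $\Lip(f)\le L$. Then
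\[
\Big|\int f\,d\nu\Big|^2\le M\Big(2S^2+\frac38L^2q^2\Big)E(\mu_1,\mu_2).
\]
If $f$ is nonzero at no more than two points of $X\cup Y$, then $M$ can be replaced by $2$.
\end{Lem}
\begin{proof}
Let $D=2S^2+\frac38L^2q^2$. A pair contributes to the integral a term of size
\[
|a_xf(x)-b_yf(y)|\le S|a_x-b_y|+\frac L2\|x-y\|_{\T^d}|a_x+b_y|.
\]
By Cauchy--Schwarz, this is at most $\sqrt D$ times the square root of the summand of this pair in $E$. For an unpaired node, the same holds with the factor $S\le\sqrt{D/2}$. If $n_1$ unpaired nodes and $n_2$ pairs contribute, a second application of Cauchy--Schwarz gives $|\int f\,d\nu|^2\le(\frac{n_1}2+n_2)DE$. We have $n_1+2n_2\le2M$ in general and $n_1+n_2\le2$ in the special case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
The torus has diameter $\frac12$ and $\nu$ has mass zero. After subtracting a constant, we may therefore assume $\|f\|_\infty\le\frac14$ in the definition of $W_1$. Lemma~\ref{lem:test}, $q\le\frac12$ and \eqref{eq:energy} yield
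\[
W_1(\mu_1,\mu_2)^2\le M\Big(\frac18+\frac3{32}\Big)3\Lambda\|\hat\nu\|_2^2\le\frac23M\Lambda\|\hat\nu\|_2^2.
\]
For the second claim, put $\varepsilon_d=1-4\gamma_d^2/(\sqrt d+1)^2$. Explicitly,
\[
\varepsilon_d=\frac{(\sqrt d-1)(5-\sqrt d)}{3(\sqrt d+1)^2}\quad(d\le24),\qquad\varepsilon_d=\frac{\sqrt d}{10(\sqrt d+1)^2}\quad(d\ge25).
\]
It follows that
\begin{equation}\label{eq:eps}
\varepsilon_d\ge\frac1{12}\quad(2\le d\le9),\qquad\varepsilon_d\ge\frac1{300}\quad(10\le d\le24),\qquad\varepsilon_d\ge\frac1{15\sqrt d}\quad(d\ge25).
\end{equation}
In particular $\gamma_d<\frac12(\sqrt d+1)$. We may take $M\le q^{-d}$, and then $\frac23M\Lambda\le2\theta_d^d/(3\varepsilon_d)$. In the three ranges, this is at most $\frac{32}9$, $200(\frac23)^{10}$ and $10\sqrt d\,(8/\pi^2)^d<1$, respectively. Each of these numbers is below $1.9^2$.
\end{proof}

\subsection{Sharpness of the separation}
Let $\gamma_d^*$ be the infimum of all $\kappa$ for which one constant $L$ satisfies $W_1(\mu_1,\mu_2)\le L\|\hat\mu_1-\hat\mu_2\|_2$ whenever $Nq\ge\kappa$ and $\mu_1,\mu_2\in\mathcal S(q)$ have mass one. As in \cite{CM21}, we obtain a lower bound from two interlaced periodic configurations.

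\begin{Thm}[Critical separation]\label{thm:sharp}
Let $d\ge1$ and $q=1/n$ with $n$ even. There are probability measures $\mu_+,\mu_-\in\mathcal S(q)$ with disjoint supports whose moments agree on $\mathcal B_N$ whenever $Nq<\frac12\sqrt{d+3}$. Consequently,
\[
\frac{\sqrt{d+3}}2\le\gamma_d^*\le\gamma_d\le\frac{\sqrt d+1}2.
\]
\end{Thm}
\begin{proof}
For $j\in\{0,\dots,n-1\}^d$ let $\sigma_j=(-1)^{j_2+\dots+j_d}$. With the first unit vector $e_1$, set
\[
\mu_\pm=n^{-d}\sum_j\delta_{(j\pm\sigma_je_1/4)/n}.
\]
Each row of the grid in direction $e_1$ is shifted rigidly along itself, so both measures belong to $\mathcal S(q)$. Within a row, the two supports are offset by $q/2$, so they are disjoint. Moreover,
\[
\hat\mu_+(k)-\hat\mu_-(k)=-2\ii\sin\Big(\frac{\pi k_1}{2n}\Big)\,n^{-d}\sum_j\sigma_je^{-2\pi\ii k\cdot j/n}.
\]
The sum vanishes unless $k_1\in n\Z$ and $k_2,\dots,k_d\in\frac n2+n\Z$, and the sine vanishes for $k_1=0$. The moments can thus differ only if $\|k\|_2^2\ge n^2+(d-1)n^2/4=(d+3)/(4q^2)$. The upper bounds follow from Theorem~\ref{thm:global} with $M\le q^{-d}$, and from $\gamma_1=1$.
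\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{l|c|ccccc}
&bound for $Nq$&$d=2$&$d=3$&$d=4$&$d=10$&$d=100$\\\hline
Theorem~\ref{thm:HK}, \cite{HK21}&$2\sqrt d$&2.828&3.464&4.000&6.325&20.00\\
Rayleigh limit, \cite{HK23,Ho23}&$j_{d/2,1}/\pi$&1.220&1.430&1.635&2.792&18.18\\
Theorem~\ref{thm:global} (sufficient)&$\gamma_d$&1.155&1.291&1.414&2.000&5.477\\
Theorem~\ref{thm:sharp} (necessary)&$\frac12\sqrt{d+3}$&1.118&1.225&1.323&1.803&5.074
\end{tabular}
\caption{Conditions for stability on $\mathcal S(q)$, rounded.}\label{tab}
\end{table}

\begin{Rem}
\begin{itemize}
\item[1)] Table~\ref{tab} compares the conditions for separation in the maximum norm, which is the setting of Theorem~\ref{thm:HK}. The results in its second row also cover sets that are separated only in the Euclidean norm. We do not improve them for that larger class. In particular, $\gamma_2=\sqrt{4/3}$ does not settle the Euclidean problem of \cite{CM21}.
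\item[2)] The $M$-dependent Lipschitz constant improves as well. For $q=(\sqrt d+1)/(2N)$, the square of the constant in \eqref{eq:global}, divided by the square of the first constant in Theorem~\ref{thm:HK}, is at most
\[
\frac1{65\,\varepsilon_d}\Big(\frac{3\theta_d}4\big(1+d^{-1/2}\big)\Big)^d.
\]
By \eqref{eq:eps}, this is less than $\frac15$ for all $d\ge2$, and it decays like $(6/\pi^2+o(1))^d$.
\end{itemize}
\end{Rem}

\subsection{Bi-Lipschitz property}
Theorems~\ref{thm:HK} and~\ref{thm:global} cannot be reversed uniformly in $N$. For example, two unit masses at distance $1/N$ have $W_1=1/N$, whereas $\|\hat\nu\|_2$ is of order $N^{d/2}$. Let $\Pi_N$ be the space of real trigonometric polynomials with frequencies in $\mathcal B_N$. For measures of equal mass, define
\[
W_1^N(\mu_1,\mu_2)=\sup\Big\{\Big|\int f\,d\nu\Big|:\ f\in\Pi_N,\ \Lip(f)\le1\Big\}.
\]
This distance depends only on the moments in $\mathcal B_N$.

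\begin{Thm}[Bi-Lipschitz]\label{thm:bilip}
For $d\ge1$ and $\kappa>\gamma_d$ there is a constant $C=C(d,\kappa)$ with the following property. If $Nq\ge\kappa$ and $\mu_1,\mu_2\in\mathcal S(q)$ have equal mass, then
\[
W_1^N(\mu_1,\mu_2)\le W_1(\mu_1,\mu_2)\le C\,W_1^N(\mu_1,\mu_2)\le\frac C{2\pi}\Bigg(\sum_{k\in\mathcal B_N\setminus\{0\}}\frac{|\hat\mu_1(k)-\hat\mu_2(k)|^2}{\|k\|_2^2}\Bigg)^{1/2}.
\]
\end{Thm}

By the first inequality, no metric on the moments gives a better estimate, apart from the factor $C$. For general probability measures, bounds by the weighted sum on the right are known as Berry--Esseen smoothing inequalities, and they carry an additive remainder of order $1/N$, see \cite[Prop.\,3]{Bo21} and \cite{BC25}. Separation removes this remainder. The proof localises \eqref{eq:energy} with band-limited multipliers, a standard device of sampling theory (cf.\ \cite{OU12}).

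\begin{proof}
The first inequality is trivial. The last follows from Cauchy--Schwarz, since $\Lip(f)\le1$ implies $4\pi^2\sum_k\|k\|_2^2|\hat f(k)|^2\le1$.

For the middle one we may decrease $q$ and assume $Nq=\kappa$. Below, $C$ denotes varying constants that depend only on $d$ and $\kappa$. Put $\rho=(\kappa-\gamma_d)/3$ and fix real, even Schwartz functions $U,V$ on $\R^d$ such that
\begin{itemize}
\item $U\ge0$, $U(0)>0$, and $\hat U(v)=0$ for $\|v\|_2\ge\rho$,
\item $\hat V(v)=1$ for $\|v\|_2\le\gamma_d+2\rho$, and $\hat V(v)=0$ for $\|v\|_2\ge\kappa$.
\end{itemize}
Let $K=q^{-d}V_q\in\Pi_N$ and $u=K*\nu$.

Take a real function $f$ with $\Lip(f)\le1$. Then $K*f=\int_{\R^d}f(\cdot-qz)V(z)\,dz$ belongs to $\Pi_N$ and has Lipschitz constant at most $C$. Since $\int V=1$, the remainder $r=f-K*f$ satisfies $\|r\|_\infty\le Cq$ and $\Lip(r)\le C$. It therefore suffices to prove
\begin{equation}\label{eq:twosteps}
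\Big|\int r\,d\nu\Big|\le Cq\|u\|_{L^1}\qquad\text{and}\qquad q\|u\|_{L^1}\le C\,W_1^N(\mu_1,\mu_2).
\end{equation}

For $z\in\T^d$, the function $\omega_z=U_q(\cdot-z)\ge0$ has its frequencies in $\mathcal B_{\rho/q}$. Let $N'=(\gamma_d+\rho)/q$. As $\hat u=\hat\nu$ on $\mathcal B_{N'+\rho/q}$, we have
\[
|\widehat{\omega_z\nu}(k)|=|\widehat{\omega_zu}(k)|\le\|\omega_zu\|_{L^1},\qquad k\in\mathcal B_{N'}.
\]
The measures $\omega_z\mu_1$ and $\omega_z\mu_2$ belong to $\mathcal S(q)$, and $|\mathcal B_{N'}|\le Cq^{-d}$. So \eqref{eq:energy}, with $N'$ in place of $N$, gives
\[
E(\omega_z\mu_1,\omega_z\mu_2)\le C\|\omega_zu\|_{L^1}^2.
\]
Let $\chi(x)=\max(0,1-2\|x\|_\infty)$. The function $r\,\chi_q(\cdot-z)$ is bounded by $Cq$, has Lipschitz constant at most $C$, and is nonzero at no more than one node of each measure. By Lemma~\ref{lem:test},
\[
\Big|\int r(x)\,\chi_q(x-z)\,U_q(x-z)\,d\nu(x)\Big|\le Cq\|\omega_zu\|_{L^1}.
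\]
We integrate over $z$ and move the absolute value outside, which gives
\[
\Big(\int_{\T^d}\chi_qU_q\Big)\Big|\int r\,d\nu\Big|\le Cq\Big(\int_{\T^d}U_q\Big)\|u\|_{L^1}.
\]
Here $\int_{\T^d}\chi_qU_q\ge q^d\int_{\R^d}\chi U>0$ and $\int_{\T^d}U_q=q^d\int_{\R^d}U$. This proves the first half of \eqref{eq:twosteps}.

For measurable $s:\T^d\to[-1,1]$, we have $K*s\in\Pi_N$ and $\Lip(K*s)\le\sum_i\|\partial_iK\|_{L^1}\le C/q$. Since $K$ is even,
\[
\Big|\int s\,u\,dx\Big|=\Big|\int K*s\,d\nu\Big|\le\frac Cq\,W_1^N(\mu_1,\mu_2).
\]
Choosing for $s$ the signs of $\operatorname{Re}u$ and of $\operatorname{Im}u$ proves the second half.
\end{proof}

\subsection{Smallest singular values of Vandermonde matrices}
For a finite set $Z\subset\T^d$, let $\mathcal A=(e^{-2\pi\ii k\cdot z})_{k\in\mathcal B_N,\,z\in Z}$.

\begin{Cor}[Union of two separated sets]
Let $Nq>\gamma_d$ and $0<\tau\le q/2$. If $Z$ is $\tau$-separated and is the union of two $q$-separated sets, then
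\[
\sigma_{\min}(\mathcal A)\ge\frac{2\tau}{3q\sqrt\Lambda}.
\]
\end{Cor}
\begin{proof}
We may take the two sets to be disjoint. Given $c\in\C^Z$, write $\sum_zc_z\delta_z=\mu_1-\mu_2$ with $\mu_1,\mu_2$ supported on these sets. Then $\|\mathcal Ac\|_2=\|\hat\nu\|_2$, and \eqref{eq:block} gives $E(\mu_1,\mu_2)\ge\frac{4\tau^2}{3q^2}\|c\|_2^2$. Now apply \eqref{eq:energy}.
\end{proof}

This covers clusters of at most two nodes at mutual distance at least $q>\gamma_d/N$, for which \cite[Cor.\,3.20]{HK21} requires the distance $2\sqrt d/N$. It also covers sets that do not split into such clusters, for instance long chains with spacing $q/2$. For larger clusters, which we do not treat, see \cite{KN19,Li24}.

\section{Conclusion}
For nodes separated in the maximum norm and moments in a Euclidean ball, the Prony-map becomes globally Lipschitz at $Nq=\frac12\sqrt d+O(1)$. For $Nq>\gamma_d$, the Wasserstein distance of two separated measures can be read off from their moments up to a factor independent of $N$ and of the number of nodes, as long as $Nq$ stays away from $\gamma_d$. Our two bounds on the critical constant $\gamma_d^*$ coincide for $d=1$. For $d\ge2$ a gap of less than $\frac12$ remains, and we leave open whether $\gamma_d^*=\frac12\sqrt{d+3}$.

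\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:cos}]
Put $\alpha=1-\beta\ge\frac78$. Let $c(x)=\cos(\pi x/\alpha)$ for $|x|\le\alpha/2$ and $c(x)=0$ otherwise, and define
\[
\varphi=c*\beta^{-1}\mathbf 1_{[-\beta/2,\beta/2]}.
\]
This function is even, nonnegative and supported in $[-\frac12,\frac12]$. It lies in $H^2(\R)$ because $\varphi'=\beta^{-1}\big(c(\cdot+\frac\beta2)-c(\cdot-\frac\beta2)\big)$ is Lipschitz. Consider
\[
g_0(t)=(1-|t|)\cos\pi t+\frac1\pi\sin\pi|t|,\qquad s_0(t)=|\sin\pi t|\qquad(|t|\le1),
\]
both extended by zero. Direct computation gives $c*c=\frac\alpha2g_0(\cdot/\alpha)$ and $g_0''=2\pi s_0-\pi^2g_0$. In particular $0\le g_0\le1$. Let $T(y)=\beta^{-2}\max(0,\beta-|y|)$, a probability density with $\int|y|T=\beta/3$ and $\int y^2T=\beta^2/6$. With $u=g_0(\cdot/\alpha)*T$ and $w=s_0(\cdot/\alpha)*T$, we have
\begin{equation}\label{eq:uw}
\varphi*\varphi=\frac\alpha2u,\qquad g=\frac u{u(0)},\qquad u''=\frac{2\pi w-\pi^2u}{\alpha^2}.
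\end{equation}

\emph{Bounds for $\hat g(0)$ and $A$.} Note that $\pi^2\beta^2/(6\alpha^2)\le\beta$. Since $g_0''\ge-\pi^2$, we have $g_0(t)\ge1-\pi^2t^2/2$, and hence $1\ge u(0)\ge1-\pi^2\beta^2/(12\alpha^2)\ge\alpha$. Together with $\hat\varphi(0)=2\alpha/\pi$, this gives
\[
\hat g(0)=\frac{8\alpha}{\pi^2u(0)}\le\frac8{\pi^2}.
\]
For $|y|\le\beta$, the inequality $\sin z\ge z(1-z^2/6)$, $z\ge0$, shows $s_0(y/\alpha)\ge\pi|y|$. Thus $w(0)\ge\pi\beta/3$, and \eqref{eq:uw} yields
\[
4A=\frac1{\alpha^2}\Big(1-\frac{2w(0)}{\pi u(0)}\Big)\le\frac{1-\frac23\beta}{(1-\beta)^2}\le1+\frac85\beta.
\]
The last step is equivalent to $\frac{11}5\beta-\frac85\beta^2\le\frac4{15}$, and the left-hand side is at most $\frac14$ for $\beta\le\frac18$. In particular $A\le\frac3{10}$.

\emph{Bounds for $\hat g(1)$ and $B$.} From $\hat c(1)=2\alpha\cos(\pi\beta)/(\pi(4\alpha^2-1))$ we obtain
\[
\hat\varphi(1)=\frac{2r}{3\pi\alpha},\qquad r=\frac3{4-\alpha^{-2}}\cdot\frac{\sin2\pi\beta}{2\pi\beta}.
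\]
Using $\alpha^{-2}\ge1+2\beta+3\beta^2$, the above bound for the sine and $\beta\le\frac18$, we find
\[
r\ge\frac{1-6.6\beta^2}{1-\frac23\beta-\beta^2}\ge\frac{1-0.7\beta-\beta^2}{1-\frac23\beta-\beta^2}\ge1-\frac\beta{25}.
\]
As $\|\varphi\|_2^2=\frac\alpha2u(0)\le\frac12$, it follows that $\hat g(1)\ge8r^2/(9\pi^2)>\frac1{12}$. This completes condition (i).

On $(0,1)$ we have $g_0'''(t)=2\pi^2\cos\pi t+\pi^3(1-t)\sin\pi t\le2\pi^2+\pi^4t$. Since $\int c'(x)c'(x-y)\,dx=-(c*c)''(y)$, the formula for $\varphi'$ gives
\[
\|\varphi''\|_2^2=\frac{g_0''(\beta/\alpha)-g_0''(0)}{\alpha\beta^2}\le\frac{2\pi^2}{\alpha^2\beta}\Big(1+\frac{\pi^2\beta}{4\alpha}\Big)\le\frac{2\pi^2(1+3\beta)}{\alpha^2\beta}.
\]
By \eqref{eq:AB} and $r^{-2}\le1+\beta/10$, we conclude
\[
4B\le\frac{9(1+3\beta)}{16\beta r^2}\le\frac{9(1+3.2\beta)}{16\beta}\le\frac9{16\beta}+2.
\]

\emph{Condition (ii).} By \eqref{eq:uw}, the even function $h$ is a positive multiple of $u(0)w-w(0)u$. We distinguish two ranges.

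Let $0\le x\le2\beta$. Since $3\beta\le\alpha/2$ and $T$ is even and nonincreasing on $[0,\infty)$,
\[
w'(x)=\frac\pi\alpha\int_0^{3\beta}\cos\Big(\frac{\pi y}\alpha\Big)\big(T(x-y)-T(x+y)\big)\,dy\ge0.
\]
So $w(x)\ge w(0)$ in this range. Together with $u(x)\le u(0)$, this gives $h(x)\ge0$.

Let $x\ge2\beta$. For $0<t<1$ and $z=\pi(1-t)$ we have $\pi g_0(t)/s_0(t)=1-z\cot z$, which is positive and increasing in $z$. Hence $s_0/g_0$ increases on $[0,1)$. Let $\lambda$ be its value at $\beta/\alpha$. Then $s_0(y/\alpha)\le\lambda g_0(y/\alpha)$ for $|y|\le\beta$, and the reverse inequality holds for $y\ge\beta$. As $T$ is supported in $[-\beta,\beta]$, we get $w(0)\le\lambda u(0)$ and $w(x)\ge\lambda u(x)$. Again $h(x)\ge0$.

\emph{Condition (iii).} The functions $u=\frac2\alpha c*c*T$ and $c*T$ are even and nonincreasing on $[0,\infty)$. Therefore $w=(c*T)(\cdot-\frac\alpha2)+(c*T)(\cdot+\frac\alpha2)$ is nonincreasing on $[\frac\alpha2,\infty)$. By \eqref{eq:uw},
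\[
(B-A)\,u(0)\,(g+h)=\frac{u''}{4\pi^2}+Bu=\frac w{2\pi\alpha^2}+\Big(B-\frac1{4\alpha^2}\Big)u,
\]
and $B\ge1>1/(4\alpha^2)$. Thus both $g$ and $g+h$ are nonincreasing on $[\frac12,1]$.
\end{proof}

\end{document}
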